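\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{insight}{Insight}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\nm}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Rich Get Richer at Every Delay:\\ An Exact Analysis of Temporary Forks among Equally Connected Mining Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Temporary forks are widely believed to favor large mining pools, but existing analyses treat two miners or truncate the fork process. We prove the effect for any number of pools and any positive delay, with no truncation. Our model has honest pools, Poisson mining, deterministic delays, and the longest chain rule with first-seen tie-breaking. We first identify the main chain with a shortest path through independent exponential weights, which gives an exact expression for the reward of each pool. We then show that, of two equally connected pools, the larger earns strictly more per unit of hash rate whenever stale blocks are paid less than main-chain blocks. The sizes and positions of the other pools are arbitrary. When all delays are equal, we obtain three further results. The growth rate of the chain is strictly Schur-convex in the hash rate distribution. A pool with a fixed lead in hash rate owns all of the chain except a fraction that is exponentially small in the delay. Finally, the replicator dynamics of identical miners converge to a monopoly of the initially largest pool, if it is unique, and a partial uncle reward changes only the speed of convergence.
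\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{P}{roof-of-work} blockchains such as Bitcoin \cite{bitcoin} are meant to pay each participant in proportion to its computing power. With proportional payment, a risk-neutral miner has no reason to prefer a large pool to a small one \cite{cpr}. Propagation delay disturbs this balance. A pool learns of its own blocks at once and of all other blocks late, so its size affects how many of its blocks are lost in temporary forks.

Chen, Chen, Yu, Wu and Wu \cite{chen} asked what this does to decentralization in the long run. They derived an approximate reward formula from forks with two branches, and studied the resulting evolutionary game. Sakurai and Shudo \cite{rich} showed that this formula omits an effect as large as the one it keeps, and computed the advantage of large pools to first order in the delay. Results for arbitrary delay are available for networks of two miners \cite{ghost,lewenberg,unfair}.

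To our knowledge, the basic statement has remained unproved: \emph{in the full fork process with many pools, does a larger pool earn more per hash than an equally connected smaller one?} With two pools, the state of the race is a single number, and its stationary law can be computed. With $M$ pools, the state has $M-1$ dimensions, forks overlap and branch again, and we know of no closed form. Expansions in the delay do not reach fast chains, where forks matter most.

In this paper we answer the question affirmatively for honest pools with deterministic delays and Bitcoin's first-seen rule. We do not compute the stationary law. We find a likelihood ratio inequality that is preserved by both mining and propagation, and apply it to the past and to the future of a block. Write $\lambda$ for the block production rate and $\tau$ for the largest delay. Our contributions are the following.

\begin{itemize}
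\item We represent the main chain as a shortest path, and derive exact expressions for the rewards and the growth rate (Theorem~\ref{thm:exact}).

\item For two equally connected pools with hash rate fractions $x_i\ge x_j$ and mutual delay $\tau_{ij}$, we prove that their shares $\pi_i,\pi_j$ of the main chain satisfy
\[
\frac{\pi_i}{x_i}-\frac{\pi_j}{x_j}\ge 2\lambda\tau_{ij}e^{-4\lambda\tau}(x_i-x_j).
\]
This is our main result (Theorem~\ref{thm:main}). It holds for every $M$ and every $\lambda\tau$, and it is sharp to first order in $\lambda\tau$.

\item For equal delays, we prove that concentrating the hash rate always speeds up the chain (Theorem~\ref{thm:schur}). We also prove that a pool whose hash rate fraction exceeds every other by $\varepsilon$ owns all but a fraction $8\varepsilon^{-4}e^{-\varepsilon\lambda\tau}$ of the chain (Theorem~\ref{thm:all}).

\item For equal delays and identical miners, we prove convergence to monopoly from every state with a unique largest pool, under any partial uncle reward (Theorem~\ref{thm:evo}). For general delays, the smaller of two equally connected pools dies out (Theorem~\ref{thm:region}).
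\end{itemize}

Table~\ref{tab} collects the notation. Section~2 sets up the fork process and analyzes the rewards, and Section~3 treats the evolution of the pools. Section~4 discusses earlier work and Section~5 concludes. All proofs are in the appendices.

\begin{table}[t]
\caption{Main Notations}\label{tab}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Notation & Description\\ \midrule
$M$, $N$ & Numbers of pools and of miners\\
$x_k$ & Hash rate fraction of pool $k$\\
$\lambda$, $\lambda_k$ & Total block rate, and block rate $\lambda x_k$ of pool $k$\\
$\tau_{kl}$, $\tau$ & Delay from pool $k$ to pool $l$, and largest delay\\
$R$, $\theta R$ & Rewards of a main-chain block and of a stale block\\
$g$ & Growth rate of the main chain\\
$\pi_k$ & Fraction of the main chain mined by pool $k$\\
$s_k$ & Fraction of pool $k$'s blocks that are on the main chain\\
$\rho_k$ & Reward ratio of pool $k$\\
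$y_k$ & Payoff of a miner in pool $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact Temporary Fork Model in Blockchain Network}

There are $M\ge2$ pools with hash rate fractions $x_k>0$, where $\sum_kx_k=1$. The pools find blocks according to independent Poisson processes with rates $\lambda_k=\lambda x_k$, and publish each block immediately.

A block found by pool $k$ reaches pool $l$ after a deterministic delay $\tau_{kl}$. We assume that $\tau_{kk}=0$, that $\tau_{kl}>0$ for $k\ne l$, and that $\tau_{kl}\le\tau_{kh}+\tau_{hl}$. The last condition says that blocks travel along fastest routes. We put $\tau=\max_{k,l}\tau_{kl}$.

Two pools $i\neq j$ are \emph{equally connected} if exchanging them leaves the delays unchanged, that is,
\[
\tau_{ij}=\tau_{ji},\quad \tau_{ik}=\tau_{jk},\quad \tau_{ki}=\tau_{kj}\quad(k\ne i,j).
\]
This hypothesis separates the effect of size from that of location. Some such hypothesis is needed, because a large remote pool can earn less per hash than a small central one \cite{maeda}. The network is \emph{homogeneous} if $\tau_{kl}=\tau$ for all $k\ne l$, as in \cite{chen}. In that case every two pools are equally connected.

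\subsection{Temporary Fork Modeling}

At time $0$ all pools hold the genesis block. Each pool mines on the highest block that it knows, called its \emph{tip}. Among blocks of equal height it keeps the one that it saw first. In \cite{chen} this rule is modeled by a random choice of branch; we analyze the rule itself. We place no limit on the number or the length of competing branches.

We index the process by height rather than by time. Let $T^n_k$ be the time at which the tip of pool $k$ reaches height $n$. By memorylessness, we may let pool $k$ start a fresh exponential clock $\xi^n_k$ of rate $\lambda_k$ at time $T^{n-1}_k$. The pool finds a block of height $n$ if this clock rings before another block of that height arrives. The vectors $\bm\xi^n$ are independent copies of a vector $\bm\xi$ with independent coordinates.

Appendix~A shows that $\bm T^0=\bm0$ and
\begin{equation}\label{eq:rec}
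\bm T^n=\Phi(\bm T^{n-1}+\bm\xi^n),\quad
\Phi(\bm z)_l=\min_k(z_k+\tau_{kl}).
\end{equation}
Hence the first block of height $n$ appears at time
\begin{equation}\label{eq:path}
C_n=\min_{\sigma_1,\dots,\sigma_n}\Big\{\sum_{m=1}^n\xi^m_{\sigma_m}+\sum_{m=1}^{n-1}\tau_{\sigma_m\sigma_{m+1}}\Big\},
\end{equation}
and the minimizing sequence lists the pools that mined its chain.

The shortest path problem \eqref{eq:path} can also be solved from its far end, using the map
\[
\Phi^*(\bm z)_k=\min_l(\tau_{kl}+z_l).
\]
The future of a block therefore obeys the same recursion as its past, with the delays transposed.

Let $\nm{\bm z}$ denote $\bm z$ with its smallest coordinate subtracted from every coordinate. We will see that $\nm{\bm T^n}$ converges in law to a vector $\bm L$, which records how far each pool lags behind the leader. Let $\bm L^*$ be the corresponding limit when $\Phi^*$ replaces $\Phi$.

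\subsection{Mining Reward Analysis}

The \emph{main chain} consists of the blocks that eventually stay in the chain of every pool. All other blocks are \emph{stale}. Let $g$ be the long-run number of main-chain blocks per unit time, and $\pi_k$ the long-run fraction of them mined by pool $k$. Let $s_k$ be the long-run fraction of pool $k$'s blocks that are on the main chain.

Following \cite{chen}, a main-chain block earns $R>0$ and every stale block earns the uncle reward $\theta R$, with $0\le\theta<1$. The \emph{reward ratio} of pool $k$ is its average reward per block found, divided by $R$:
\[
\rho_k=\theta+(1-\theta)s_k.
\]
It is proportional to the reward per unit of hash rate.

For a vector $\bm A$ independent of $\bm\xi$, define
\begin{equation}\label{eq:U}
U_k=\Big(\min_l(A_l+\xi_l)-A_k\Big)^+.
\end{equation}

\begin{theorem}\label{thm:exact}
The limits $g$, $\pi_k$ and $s_k$ exist almost surely, are deterministic, and are continuous in $\bm x$. Take $\bm L,\bm L^*,\bm\xi$ independent and $\bm A=\bm L+\bm L^*$. Then
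\[
\pi_k=\lambda_k\E U_k,\quad s_k=g\,\E U_k,\quad \frac1g=\E\min_l(L_l+\xi_l),
\]
and $\lambda/(1+\lambda\tau)\le g\le\lambda$.
\end{theorem}

See Appendix~A for the proof. The variable $U_k$ is the time that the main chain would save if pool $k$ found its block instantly at one given height. So the main-chain income of a pool, per hash, is proportional to this expected saving. We can now state the main result.

\begin{theorem}\label{thm:main}
Let pools $i$ and $j$ be equally connected, with $x_i\ge x_j$. Then, for any number of other pools and any $\lambda>0$,
\begin{equation}\label{eq:main}
\frac{\pi_i}{x_i}-\frac{\pi_j}{x_j}\ge2\lambda\tau_{ij}e^{-4\lambda\tau}(x_i-x_j),
\end{equation}
\begin{equation}\label{eq:ratio}
\rho_i-\rho_j\ge(1-\theta)\frac{2\lambda\tau_{ij}e^{-4\lambda\tau}}{1+\lambda\tau}(x_i-x_j).
\end{equation}
Moreover, the left side of \eqref{eq:main} equals $2\lambda\tau_{ij}(x_i-x_j)+O(\lambda^2\tau^2)$, with an absolute implied constant.
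\end{theorem}

See Appendix~B for the proof. It is not enough to show that the larger pool tends to be ahead. The reason is that $U_k\le\xi_k$, and the larger pool has the shorter clock, which works against it in \eqref{eq:U}.

We prove a stronger property. A state in which $i$ is ahead of $j$ by a time $d$ is at least $e^{(\lambda_i-\lambda_j)d}$ times as likely as the state with the two pools exchanged. Mining preserves this inequality because the clocks are exponential. Propagation preserves it because it can shrink the lead but cannot reverse it. The exponential factor is large enough to pay for the shorter clock.

The same comparison controls the growth rate. A vector $\tilde{\bm x}$ \emph{majorizes} $\bm x$ if, for every $k$, its $k$ largest entries have at least the same sum as those of $\bm x$. Let $H(\bm x)=\sum_kx_k^2$ be the Herfindahl index.

\begin{theorem}\label{thm:schur}
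Fix $\lambda$ and the delays, and let $\bm x,\tilde{\bm x}$ be hash rate distributions with positive entries.

(1) Let $i,j$ be equally connected, with $x_i\ge x_j$. If $\tilde{\bm x}$ arises from $\bm x$ by moving hash rate from $j$ to $i$, then
\[
\frac1{g(\bm x)}-\frac1{g(\tilde{\bm x})}\ge\tau_{ij}e^{-4\lambda\tau}\big(H(\tilde{\bm x})-H(\bm x)\big).
\]

(2) In a homogeneous network, this inequality holds with $\tau_{ij}=\tau$ whenever $\tilde{\bm x}$ majorizes $\bm x$. In particular, $g$ is strictly Schur-convex.
\end{theorem}

See Appendix~C for the proof. The heights of the tips do not depend on how ties are broken, so Theorem~\ref{thm:schur} holds for every tie-breaking rule.

The bound \eqref{eq:main} covers all equally connected pairs, including two pools that both win almost nothing, and it becomes small for large $\lambda\tau$. The advantage of the largest pool becomes extreme in that regime.

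\begin{theorem}\label{thm:all}
In a homogeneous network, suppose that $x_1-x_k\ge\varepsilon>0$ for all $k\ne1$. Then, for any $M$,
\[
1-\pi_1\le8\varepsilon^{-4}e^{-\varepsilon\lambda\tau}.
\]
\end{theorem}

See Appendix~D for the proof.

\subsection{Practical Insights}

Theorem~\ref{thm:main} compares pools that follow the same strategy and have the same network links. Its conclusion does not depend on the rest of the network.

\begin{insight}
Under the first-seen rule, equal connectivity does not give equal returns. Size alone is an advantage, at every positive delay and under every partial uncle reward.
\end{insight}

The fraction of all blocks that are stale is $1-g/\lambda$. By Theorem~\ref{thm:schur}, among homogeneous networks with given $M$, $\lambda$ and $\tau$, it is largest exactly when the pools are equal.

\begin{insight}
In a homogeneous network, every shift of hash rate from a smaller pool to a larger one lowers the stale rate. A falling stale rate can thus be a symptom of centralization.
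\end{insight}

The bound in Theorem~\ref{thm:all} tends to zero as $\lambda\tau\to\infty$ as soon as $\varepsilon\ge5\ln(\lambda\tau)/(\lambda\tau)$.

\begin{insight}
In a sufficiently fast homogeneous network, an honest pool needs no majority to write almost the whole ledger. A small lead over the second largest pool is enough.
\end{insight}

\section{Evolutionary Game for Mining Pools with Exact Rewards}

We now let miners move between pools, using the game of \cite{chen} with the rewards of Section~2.

\subsection{Evolutionary Game Model}

There are $N$ miners, each with hash rate $\omega$ and cost $p\omega$, so $x_k$ is also the population fraction of pool $k$. The rate $\lambda$ and the delays are fixed, and empty pools are omitted from the network. Each pool divides its income equally among its members. Per block produced in the network, a miner in pool $k$ receives
\[
y_k(\bm x)=\frac RN\rho_k(\bm x)-p\omega.
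\]
Put $\bar y=\sum_kx_ky_k$. Since $x_ks_k=g\pi_k/\lambda$, the replicator dynamics \cite{weibull} take the form
\begin{equation}\label{eq:ode}
\dot x_k=x_k(y_k-\bar y)=\frac{(1-\theta)R\,g(\bm x)}{N\lambda}\big(\pi_k(\bm x)-x_k\big).
\end{equation}
The right side is continuous for positive $\bm x$, and $|\dot x_k|\le Rx_k/N$. So solutions from a positive state exist for all $t\ge0$ and stay positive. Our results apply to every such solution.

A state $\bm x^*$ is an evolutionarily stable strategy (ESS) if, for every state $\bm x'\ne\bm x^*$ and all sufficiently small $\alpha>0$,
\begin{equation}\label{eq:ess}
\sum_k(x_k^*-x_k')\,y_k\big((1-\alpha)\bm x^*+\alpha\bm x'\big)>0.
\end{equation}
It is a neutrally stable strategy (NSS) if the weak inequality holds. Only pools that are nonempty in the mixed state contribute to the sum.

\subsection{Equilibrium Analysis}

We begin with the homogeneous network, where the whole trajectory can be described.

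\begin{theorem}\label{thm:evo}
Consider a homogeneous network with identical miners and $\theta<1$.

(1) The $M$ monopolies are ESSs, and no other state is an NSS.

(2) If $x_1(0)-x_k(0)\ge\varepsilon>0$ for all $k\ne1$, then
\[
\frac{1-x_1(t)}{x_1(t)}\le\frac{1-x_1(0)}{x_1(0)}\,e^{-\gamma\varepsilon t},
\]
where
\[
\gamma=\frac{(1-\theta)R}{N}\cdot\frac{2\lambda\tau e^{-4\lambda\tau}}{1+\lambda\tau}.
\]

(3) Along any solution, $\bm x(t)$ majorizes $\bm x(t')$ for $t\ge t'$. Hence neither the Gini coefficient nor the growth rate $g$ ever decreases.
\end{theorem}

See Appendix~E for the proof. Part (1) confirms, for the exact rewards, what \cite[Theorem~2]{chen} found for approximate ones. Parts (2) and (3) are global, and they identify the winner. For general delays we have the following result.

\begin{theorem}\label{thm:region}
Consider any network of Section~2, with identical miners and $\theta<1$. If pools $i,j$ are equally connected and $x_i(0)>x_j(0)$, then $x_j(t)\to0$.
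\end{theorem}

See Appendix~F for the proof. For example, suppose that the delay between two distinct pools depends only on their geographic regions, and that the initial sizes are distinct. Then at most one pool in each region survives. Finally, $\theta$ enters \eqref{eq:ode} only through a constant factor.

\begin{insight}
With identical miners, a flat partial uncle reward slows the evolution by the factor $1-\theta$. It leaves the path and the outcome unchanged.
\end{insight}

\section{Related Work}

We group earlier work by rewards, growth rate, decentralization and technique.

\textbf{Mining Rewards under Temporary Forks.} Lewenberg et al.\ \cite{lewenberg} analyze the nonlinear rewards of two miners and study pool formation as a cooperative game. Guerraoui and Wang \cite{unfair} prove that, for two miners, the ratio of committed blocks is exponential in the product of the delay and the hash rate difference. Theorem~\ref{thm:all} is a counterpart for the largest of arbitrarily many pools. Sakurai and Shudo \cite{rich} obtain the first-order slope $2\lambda\tau$ in a model with at most two blocks per round. Maeda et al.\ \cite{maeda} give first-order formulas for general delays and three tie-breaking rules. The leading term in Theorem~\ref{thm:main} is theirs; the inequality for all delays is new. The effect of network position is also studied in \cite{alzayat,mao}.

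Our starting point is \cite{chen}, from which we take the question, the reward scheme and the game. The present analysis differs in three respects: 1) it does not truncate forks; 2) it uses the first-seen rule in place of a random choice of branch; 3) it proves global convergence for identical miners. That paper also treats unequal hash rate specifications, which we do not.

\textbf{Growth Rate of the Chain.} Sompolinsky and Zohar \cite{ghost} analyze the growth rate under delay, including the two-node case. The bound $g\ge\lambda/(1+\lambda\tau)$ is standard \cite{ghost,race}. Barucca, Campajola and Xu \cite{barucca} assume that all miners start simultaneously and find a fork probability of about $\lambda\tau(1-H)$, which decreases with concentration. Theorem~\ref{thm:schur} proves monotonicity of the stale rate in the full process, at every delay. Bowden et al.\ \cite{bowden} study fast mining by identical miners with random communication times.

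\textbf{Decentralization in Blockchain Networks.} Chen, Papadimitriou and Roughgarden \cite{cpr} characterize proportional rewards axiomatically. Arnosti and Weinberg \cite{arnosti} and Br\"unjes et al.\ \cite{brunjes} show that assumed economies of scale lead to concentration. We derive the economies of scale from the protocol.

\textbf{Mathematical Tools.} The recursion \eqref{eq:rec} is a min-plus linear system \cite{baccelli}, and \eqref{eq:path} has the form of the offline optimum of a metrical task system \cite{bls}. Regeneration at an isolated block resembles the convergence opportunities of \cite{pss}. Our likelihood ratio inequality is an exponentially weighted form of monotonicity under transpositions \cite{hps,moa}.

\section{Conclusion}

For honest mining with deterministic delays and the first-seen rule, we have proved that the larger of two equally connected pools earns more per hash under any partial uncle reward. The result holds for any number of pools and forks of any depth. In a homogeneous network, concentration also speeds up the chain, and identical miners end up in the initially largest pool when there is a unique one.

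Our reward comparison does not cover random tie-breaking or random delays. It also leaves open whether a pool that is both larger and better connected always earns more per hash, and whether a merger always raises the joint share of the merging pools.

\appendices

\section{Proof of Theorem \ref{thm:exact}}

\subsection{The Recursion}

By the triangle inequality, no block reaches a pool before its ancestors do. So $T^n_l$ is the first arrival time at $l$ of a block of height $n$, counting $l$'s own block.

Put $\bm Z=\bm T^{n-1}+\bm\xi^n$. If pool $k$ finds a block of height $n$, it does so at time $Z_k$. If it does not, then some pool $h$ finds one with $Z_h+\tau_{hk}<Z_k$, ties having probability zero. In that case $Z_h+\tau_{hl}<Z_k+\tau_{kl}$ for every $l$.

Thus the minimum of $Z_k+\tau_{kl}$ over $k$ is attained by a pool that does find a block, and this is the block that $l$ sees first. This proves \eqref{eq:rec}. By the first-seen rule, the minimizing $k$ mined the tip of $l$ at height $n$. The parent of that block is the tip of $k$ at height $n-1$. Iterating gives \eqref{eq:path} with $C_n=\min_lT^n_l$, together with the interpretation of the minimizer, which is almost surely unique.

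\subsection{Splitting at One Height}

Fix $n$. Put $\bm W^{n+1}=\bm0$ and $\bm W^m=\Phi^*(\bm W^{m+1}+\bm\xi^m)$ for $m\le n$. The least cost in \eqref{eq:path} subject to $\sigma_m=k$ is $T^{m-1}_k+\xi^m_k+W^{m+1}_k$. Hence the minimizer satisfies
\begin{equation}\label{eq:split}
\sigma_m=\arg\min_k(A_k+\xi^m_k),\quad \bm A=\bm T^{m-1}+\bm W^{m+1}.
\end{equation}
The vectors $\bm T^{m-1}$, $\bm\xi^m$ and $\bm W^{m+1}$ are independent.

For a fixed vector $\bm A$, let $F=\min_k(A_k+\xi_k)$, and let $\sigma$ be the minimizing index. Then
\begin{equation}\label{eq:S}
\Prob(F>t)=S_{\bm A}(t):=\exp\Big(-\sum_k\lambda_k(t-A_k)^+\Big).
\end{equation}
Also $\Prob(\sigma=k,F\in dt)=\lambda_k\ind\{t>A_k\}S_{\bm A}(t)\,dt$. Integrating $1$ and $t-A_k$ against this measure gives
\begin{equation}\label{eq:mom}
\Prob(\sigma=k)=\lambda_k\E U_k,\quad
\E[\xi_k\ind\{\sigma=k\}]=\frac{\lambda_k}2\E U_k^2.
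\end{equation}
Note that $0\le U_k\le\xi_k$. Neither $\sigma$ nor $U_k$ changes if a constant is added to all coordinates of $\bm A$.

\subsection{Passing to the Limit}

Extend the i.i.d.\ sequence $\bm\xi^n$ to $n\in\mathbb Z$. Call $n$ a \emph{cut} if $\xi^n_1+2\tau<\xi^n_l$ for all $l\ne1$. Cuts occur independently and with positive probability.

The coordinates of any vector in the range of $\Phi$ or $\Phi^*$ differ by at most $\tau$. Let $\bm z$ have this property and let $n$ be a cut. Then all the minima in $\Phi(\bm z+\bm\xi^n)$ and $\Phi^*(\bm z+\bm\xi^n)$ are attained at pool $1$, so their normalized values do not depend on $\bm z$. Starting from the nearest cut, we can therefore define stationary sequences with
\begin{align*}
\bm L^n&=\nm{\Phi(\bm L^{n-1}+\bm\xi^n)},\\
\bm L^{*,n}&=\nm{\Phi^*(\bm L^{*,n+1}+\bm\xi^n)}.
\end{align*}
Here $\bm L^n$ depends on the clocks at heights at most $n$, and $\bm L^{*,n}$ on those at heights at least $n$. From the first positive cut onward, $\nm{\bm T^n}=\bm L^n$. Thus $\nm{\bm T^n}$ converges in total variation to the law of $\bm L=\bm L^0$. The same holds for the backward recursion.

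At a positive cut $n$, all pools adopt the same block of height $n$, and all higher blocks descend from it. So the main chain up to height $n$ is the minimizer of \eqref{eq:path}. By \eqref{eq:split}, for every $m$ after the first positive cut, the main-chain block of height $m$ is mined by
\[
\arg\min_k\big(L^{m-1}_k+\xi^m_k+L^{*,m+1}_k\big).
\]
For these $m$ we also have $C_m-C_{m-1}=\min_k(L^{m-1}_k+\xi^m_k)$.

Both expressions are stationary functions of an i.i.d.\ sequence. The ergodic theorem and \eqref{eq:mom} give the formulas for $\pi_k$ and $1/g=\lim C_n/n$. The bounds on $g$ follow from $0\le L_k\le\tau$. The increments of $C_n$ converge in law and are at most $\tau+\xi^n_1$, so also
\begin{equation}\label{eq:mean}
\E C_n/n\to1/g.
\end{equation}

Every block of height $n$ is found during $[C_n,C_n+\tau]$. By time $t$, pool $k$ has therefore found $g\pi_kt+o(t)$ main-chain blocks, out of $\lambda_kt+o(t)$ blocks in total. Hence $s_k=g\pi_k/\lambda_k$.

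For continuity, write $\xi^n_k=\zeta^n_k/\lambda_k$ with standard exponential variables $\zeta^n_k$. A cut remains a cut under a sufficiently small change of $\bm x$. So $\bm L$ and $\bm L^*$ are almost surely continuous at any given $\bm x$, and dominated convergence applies. \qed

\section{Proof of Theorem \ref{thm:main}}

Fix the equally connected pools $i,j$, and put $\eta=\lambda_i-\lambda_j\ge0$. For $\bm z\in\mathbb R^M$, let $\bm z'$ be $\bm z$ with coordinates $i$ and $j$ exchanged. Let $d(\bm z)=z_j-z_i$ be the lead of $i$ over $j$. A set is \emph{symmetric} if it is invariant under $\bm z\mapsto\bm z'$.

\subsection{An Invariant Class of Measures}

A \emph{tilted pair} is a measure $q\delta_{\bm z}+\bar q\delta_{\bm z'}$ with
\[
d(\bm z)\ge0,\qquad q\ge e^{\eta d(\bm z)}\bar q\ge0.
\]
A finite measure is \emph{tilted} if it is an integral of tilted pairs. For example, $\delta_{\bm0}$ is tilted. So is a measure whose density satisfies $f(\bm v)\ge e^{\eta d(\bm v)}f(\bm v')$ whenever $d(\bm v)>0$.

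Directly from the definition, the class is closed under mixtures, under restriction to symmetric sets, and under the map $\bm z\mapsto\nm{\bm z}$.

\begin{lemma}\label{lem:inv}
If $\mu$ is tilted, then so are its images under $\Phi$ and $\Phi^*$, and its convolution with the law of $\bm\xi$.
\end{lemma}

\begin{proof}
It suffices to treat one pair $q\delta_{\bm z}+\bar q\delta_{\bm z'}$.

Equal connectivity gives $\Phi(\bm z')=\Phi(\bm z)'$. It also gives $\Phi(\bm z)_i=\min(z_i,c)$ and $\Phi(\bm z)_j=\min(z_j,c)$, with the common value
\[
c=\min\Big\{\min(z_i,z_j)+\tau_{ij},\ \min_{k\ne i,j}(z_k+\tau_{ki})\Big\}.
\]
Hence $0\le d(\Phi(\bm z))\le d(\bm z)$, and the image is a tilted pair. The same argument applies to $\Phi^*$.

For the convolution, put $a=z_i\le b=z_j$. The density at $\bm v$ is $e^{-\lambda_iv_i-\lambda_jv_j}J(v_i,v_j)$ times a nonnegative function of the other coordinates. Here
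\begin{gather*}
J(u,v)=J_1\ind\{u>a,v>b\}+J_2\ind\{u>b,v>a\},\\
J_1=qe^{\lambda_ia+\lambda_jb},\qquad J_2=\bar qe^{\lambda_ib+\lambda_ja}.
\end{gather*}
The condition $q\ge e^{\eta(b-a)}\bar q$ says precisely that $J_1\ge J_2$. For $u<v$, we get
\[
J(u,v)-J(v,u)=(J_1-J_2)\ind\{a<u\le b<v\}\ge0.
\]
The exponential factor at $\bm v$ is $e^{\eta d(\bm v)}$ times its value at $\bm v'$. So the density satisfies the required inequality.
\end{proof}

By induction, all the vectors $\bm T^m$ and $\bm W^m$ have tilted laws.

\subsection{Joining the Past and the Future}

Let $\phi$ be either of the two functions
\[
\phi_1(u)=u^+,\qquad\phi_2(u)=\tfrac\lambda2(u^+)^2.
\]
The second is needed in Appendix~C. Write $\dot\phi$ for the right derivative. For a fixed vector $\bm A$, define $\psi(\bm A)=\E[\phi(U_i)-\phi(U_j)]$. This function is bounded, because $U_k\le\xi_k$. By \eqref{eq:S},
\begin{equation}\label{eq:psi}
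\psi(\bm A)=\int_{\mathbb R}h_{\bm A}(t)S_{\bm A}(t)\,dt,
\end{equation}
where $h_{\bm A}(t)=\dot\phi(t-A_i)-\dot\phi(t-A_j)$. For finite measures $\mu,\nu$, put
\[
B(\mu,\nu)=\iint\psi(\bm z+\bm w)\,\mu(d\bm z)\,\nu(d\bm w).
\]

\begin{lemma}\label{lem:pos}
If $\mu$ and $\nu$ are tilted, then $B(\mu,\nu)\ge0$.
\end{lemma}

\begin{proof}
We use two properties of $\psi$. First, let $d(\bm A)\ge0$. Convexity of $\phi$ gives $h_{\bm A}\ge0$. Moreover $h_{\bm A'}=-h_{\bm A}$, and
\[
\frac{S_{\bm A'}(t)}{S_{\bm A}(t)}=e^{\eta[(t-A_i)^+-(t-A_j)^+]}\le e^{\eta d(\bm A)}.
\]
So \eqref{eq:psi} yields
\begin{equation}\label{eq:swap}
\psi(\bm A)\ge0,\qquad\psi(\bm A')\ge-e^{\eta d(\bm A)}\psi(\bm A).
\end{equation}
Second, by \eqref{eq:U}, each $U_k$ is nonincreasing in $A_k$ and nondecreasing in the other coordinates. Hence $\psi$ is nonincreasing in $A_i$ and nondecreasing in $A_j$.

By bilinearity, we may take $\mu=q\delta_{\bm z}+\bar q\delta_{\bm z'}$ and $\nu=r\delta_{\bm w}+\bar r\delta_{\bm w'}$. Put $d_1=d(\bm z)$ and $d_2=d(\bm w)$. Since $B$ is symmetric, we may assume $d_1\ge d_2$.

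Let $\psi_+=\psi(\bm z+\bm w)$ and $\psi_-=\psi(\bm z+\bm w')$. The leads at these two points are $d_1+d_2$ and $d_1-d_2\ge0$. The two properties give $\psi_+\ge\psi_-\ge0$. Applying \eqref{eq:swap} to the remaining points $\bm z'+\bm w'$ and $\bm z'+\bm w$, we obtain
\[
B(\mu,\nu)\ge c_+\psi_++c_-\psi_-,
\]
where, with $\tilde q=\bar qe^{\eta d_1}\le q$ and $\tilde r=\bar re^{\eta d_2}\le r$,
\[
c_+=qr-\tilde q\tilde r\ge0,\qquad c_-=e^{-\eta d_2}(q\tilde r-\tilde qr).
\]
Finally,
\[
c_++c_-=(1-e^{-\eta d_2})c_++e^{-\eta d_2}(q-\tilde q)(r+\tilde r)\ge0.
\]
Therefore $B(\mu,\nu)\ge(c_++c_-)\psi_-\ge0$.
\end{proof}

\subsection{The Quantitative Gap}

\begin{lemma}\label{lem:gap}
Let $\bm A$ be as in \eqref{eq:split} with $1<m<n$, or let $\bm A=\bm L+\bm L^*$. For $\phi=\phi_1$ and for $\phi=\phi_2$,
\[
\E[\phi(U_i)-\phi(U_j)]\ge2\tau_{ij}e^{-4\lambda\tau}(x_i-x_j).
\]
\end{lemma}

\begin{proof}
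We isolate an explicit part of each law and use Lemma~\ref{lem:pos} to discard the rest. Define
\begin{align*}
\mu_0&=\sum_kx_ke^{-\sum_h\lambda_h\tau_{kh}}\,\delta_{(\tau_{kh})_h},\\
\nu_0&=\sum_lx_le^{-\sum_h\lambda_h\tau_{hl}}\,\delta_{(\tau_{hl})_h}.
\end{align*}

\emph{Step 1: decomposition.} The vector $\bm Z=\nm{\bm T^{m-2}}+\bm\xi^{m-1}$ has a tilted law, and $\nm{\bm T^{m-1}}=\nm{\Phi(\bm Z)}$. The coordinates of $\nm{\bm T^{m-2}}$ lie in $[0,\tau]$. So the event that all coordinates of $\bm Z$ exceed $\tau$ has probability $\kappa\ge e^{-\lambda\tau}$. Given this event, $(Z_h-\tau)_h$ has the law of $\bm\xi$, by memorylessness.

Let $Q_k$ be the set of $\bm z$ with $z_k>\tau$ and $z_h>z_k+\tau_{kh}$ for all $h\ne k$. These sets are disjoint, their union $Q$ is symmetric, and
\[
\Prob(\bm Z\in Q_k)=\kappa\,x_ke^{-\sum_h\lambda_h\tau_{kh}}.
\]
On $Q_k$, the triangle inequality gives $\nm{\Phi(\bm z)}=(\tau_{kh})_h$.

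The restrictions of the law of $\bm Z$ to $Q$ and to its complement are tilted. So are their images under $\nm{\Phi(\cdot)}$, and the first image is $\kappa\mu_0$. It follows that the law of $\nm{\bm T^{m-1}}$ is $e^{-\lambda\tau}\mu_0+\mu_1$, with both $\mu_0$ and $\mu_1$ tilted.

In the same way, the law of $\nm{\bm W^{m+1}}$ is $e^{-\lambda\tau}\nu_0+\nu_1$, with both $\nu_0$ and $\nu_1$ tilted. Lemma~\ref{lem:pos} now gives
\begin{equation}\label{eq:dec}
\E\psi(\bm A)\ge e^{-2\lambda\tau}B(\mu_0,\nu_0).
\end{equation}

\emph{Step 2: evaluation.} Put $A^{kl}_h=\tau_{kh}+\tau_{hl}\in[0,2\tau]$ and
\[
G_{\bm A}(t)=\exp\Big(-\sum_h\lambda_h\max(t,A_h)\Big).
\]
Multiplying \eqref{eq:psi} by the weights of $\mu_0$ and $\nu_0$, we find
\begin{equation}\label{eq:B0}
B(\mu_0,\nu_0)=\sum_{k,l}x_kx_l\int h_{\bm A^{kl}}(t)G_{\bm A^{kl}}(t)\,dt.
\end{equation}
Let $\chi_i=1$, $\chi_j=-1$, and $\chi_k=0$ otherwise. Then $d(\bm A^{kl})=\tau_{ij}(\chi_k+\chi_l)$, so
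\begin{equation}\label{eq:sumd}
\sum_{k,l}x_kx_l\,d(\bm A^{kl})=2\tau_{ij}(x_i-x_j).
\end{equation}

Terms of \eqref{eq:B0} with $d(\bm A^{kl})=0$ vanish. Pair each $(k,l)$ having $d(\bm A^{kl})>0$ with the pair $(k',l')$ obtained by exchanging the labels $i$ and $j$. Write $\bm D=\bm A^{kl}$, so that $\bm A^{k'l'}=\bm D'$.

Neither $k$ nor $l$ equals $j$, and hence $x_kx_l\ge x_{k'}x_{l'}$. Also $G_{\bm D'}\le G_{\bm D}$, because $\lambda_i\ge\lambda_j$ and $D_i\le D_j$. The two paired terms therefore sum to at least
\[
(x_kx_l-x_{k'}x_{l'})\int h_{\bm D}(t)G_{\bm D}(t)\,dt.
\]

The integrand is nonnegative. For $\phi_1$, we have $h_{\bm D}=1$ and $G_{\bm D}\ge e^{-2\lambda\tau}$ on $(D_i,D_j)$. For $\phi_2$, we have $h_{\bm D}=\lambda d(\bm D)$ and $G_{\bm D}(t)=e^{-\lambda t}$ on $(2\tau,\infty)$. In both cases the integral is at least $d(\bm D)e^{-2\lambda\tau}$. Summing over the pairs and using \eqref{eq:sumd},
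\[
B(\mu_0,\nu_0)\ge2\tau_{ij}e^{-2\lambda\tau}(x_i-x_j).
\]
Together with \eqref{eq:dec}, this proves the lemma for $1<m<n$. The case $\bm A=\bm L+\bm L^*$ follows by convergence in total variation as $m$ and $n-m$ tend to infinity.
\end{proof}

\subsection{Completion of the Proof}

By Theorem~\ref{thm:exact}, $\pi_i/x_i-\pi_j/x_j=\lambda\E[U_i-U_j]$. Lemma~\ref{lem:gap} with $\phi_1$ gives \eqref{eq:main}. Next,
\[
\rho_i-\rho_j=(1-\theta)\frac g\lambda\Big(\frac{\pi_i}{x_i}-\frac{\pi_j}{x_j}\Big),
\]
and $g/\lambda\ge1/(1+\lambda\tau)$, which gives \eqref{eq:ratio}.

For the last assertion, take $\phi=\phi_1$. The product measure $e^{-2\lambda\tau}\mu_0\otimes\nu_0$ has mass at least $e^{-4\lambda\tau}$, and $|\psi(\bm A)|\le|d(\bm A)|\le2\tau$. So $\E\psi(\bm A)=B(\mu_0,\nu_0)+O(\lambda\tau^2)$, uniformly in $1<m<n$, and hence also in the limit.

In \eqref{eq:B0}, the function $h$ is supported in $[0,2\tau]$, where $|G-1|\le2\lambda\tau$. By \eqref{eq:sumd}, $B(\mu_0,\nu_0)=2\tau_{ij}(x_i-x_j)+O(\lambda\tau^2)$. Multiplying by $\lambda$ finishes the proof. \qed

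\section{Proof of Theorem \ref{thm:schur}}

(1) Let $\bm x(u)$ have entries $x_i+u$ and $x_j-u$ in positions $i$ and $j$, and agree with $\bm x$ elsewhere. Here $0\le u\le\tilde x_i-x_i$. Write $\xi^m_k=\zeta^m_k/(\lambda x_k(u))$, with standard exponential variables $\zeta^m_k$.

By \eqref{eq:path}, $C_n$ is a minimum of finitely many smooth functions of $u$, with an integrable Lipschitz constant. For each $u$ the minimizer is almost surely unique. We may therefore differentiate under the expectation:
\begin{align*}
\frac{d}{du}\E C_n=-\lambda\sum_{m=1}^n\E\Big[&\frac{\xi^m_i}{\lambda_i}\ind\{\sigma_m=i\}\\
&-\frac{\xi^m_j}{\lambda_j}\ind\{\sigma_m=j\}\Big].
\end{align*}
By \eqref{eq:split} and \eqref{eq:mom}, height $m$ contributes $-\E[\phi_2(U_i)-\phi_2(U_j)]$ to this derivative. We use Lemma~\ref{lem:pos} for $m\in\{1,n\}$ and Lemma~\ref{lem:gap} for the other heights. Since $\frac{d}{du}H(\bm x(u))=2(x_i(u)-x_j(u))$, this gives
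\[
\frac{d}{du}\E C_n\le-(n-2)\,\tau_{ij}e^{-4\lambda\tau}\frac{d}{du}H(\bm x(u)).
\]
Integrate in $u$, divide by $n$, and apply \eqref{eq:mean} at both endpoints.

(2) We use a lemma of Hardy, Littlewood and P\'olya \cite[Lemma~2.B.1]{moa}. If $\tilde{\bm x}$ majorizes $\bm x$, then $\bm x$ arises from $\tilde{\bm x}$ by finitely many steps. Each step replaces two entries $(a,b)$ by $(ca+(1-c)b,\ (1-c)a+cb)$ for some $c\in[0,1]$.

These steps preserve positivity. Read backward, each is a transfer as in (1), up to a permutation of the pools. In a homogeneous network $g$ and $H$ are invariant under permutations, so the inequalities add up. Strictness follows because every nonzero transfer strictly increases $H$. \qed

\section{Proof of Theorem \ref{thm:all}}

We may assume $8\varepsilon^{-4}e^{-\varepsilon\lambda\tau}<1$. Put $\beta=\varepsilon\lambda/2<\lambda_1$. For $k\ne1$, define $a_k=\E e^{\beta(L_1-L_k)}$ and
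\[
b_k=\E e^{\beta(\xi_1-\xi_k)}=\frac{\lambda_1\lambda_k}{\lambda_1\lambda_k+\beta(\lambda_1-\lambda_k-\beta)}.
\]
Each $a_k$ is finite because $\bm L$ is bounded. Since $\lambda_1-\lambda_k\ge2\beta$, we have $b_k<1$ and
\[
K:=\sum_{k\ne1}\frac{b_k}{1-b_k}\le\frac{\lambda_1(\lambda-\lambda_1)}{\beta^2}\le\varepsilon^{-2}.
\]
Our assumption then gives $Ke^{-\beta\tau}\le1/2$.

Let $\bm Z=\bm L+\bm\xi$. By stationarity, $\nm{\Phi(\bm Z)}$ has the law of $\bm L$. In a homogeneous network, $\Phi(\bm Z)_1\le Z_1$ and $\Phi(\bm Z)_k=\min(Z_k,\min_lZ_l+\tau)$. Therefore
\[
e^{\beta(\Phi(\bm Z)_1-\Phi(\bm Z)_k)}\le e^{\beta(Z_1-Z_k)}+e^{-\beta\tau}\sum_le^{\beta(Z_1-Z_l)}.
\]
Take expectations and put $V=\sum_{l\ne1}a_lb_l$. This gives
\[
(1-b_k)a_k\le e^{-\beta\tau}(1+V).
\]
Multiplying by $b_k/(1-b_k)$ and summing, we get $V\le Ke^{-\beta\tau}(1+V)\le(1+V)/2$. So $V\le1$ and $a_k\le2e^{-\beta\tau}/(1-b_k)$.

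Here $\Phi^*=\Phi$, so $\bm L^*$ has the law of $\bm L$. With $\bm A=\bm L+\bm L^*$, Markov's inequality and independence give
\[
\pi_k\le\Prob(A_k+\xi_k\le A_1+\xi_1)\le a_k^2b_k\le\frac{4e^{-2\beta\tau}b_k}{(1-b_k)^2}.
\]
Since $1/(1-b_k)\le1+K$, summing over $k\ne1$ yields
\[
1-\pi_1\le4K(1+K)e^{-\varepsilon\lambda\tau}\le8\varepsilon^{-4}e^{-\varepsilon\lambda\tau}.
\]
This is the claimed bound. \qed

\section{Proof of Theorem \ref{thm:evo}}

In a homogeneous network, \eqref{eq:ratio} states that
\begin{equation}\label{eq:pay}
y_i-y_j\ge\gamma(x_i-x_j)\quad\text{whenever }x_i\ge x_j>0.
\end{equation}

(1) We use the perturbations of \cite[Appendix~C]{chen}. Let $\bm x^*$ be the monopoly of pool $i$, and let $\alpha<1/2$. Pool $i$ is then strictly the largest in the mixed state. The sum in \eqref{eq:ess} equals $\sum_{k\ne i}x_k'(y_i-y_k)$, which is positive by \eqref{eq:pay}.

If $\bm x^*$ is not a monopoly, choose $i\ne j$ with $x_i^*\ge x_j^*>0$. Obtain $\bm x'$ by moving an amount $u\in(0,x_j^*)$ from $j$ to $i$. For every $\alpha\in(0,1)$, the sum in \eqref{eq:ess} is $u(y_j-y_i)<0$. So $\bm x^*$ is not an NSS.

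(2) As long as pool $1$ is the largest, \eqref{eq:pay} shows that $x_1$ is nondecreasing and that each $x_k/x_1$ is nonincreasing. Then $x_1-x_k=x_1(1-x_k/x_1)$ is nondecreasing. By continuity, the lead stays at least $\varepsilon$ forever. Hence, for $k\neq1$,
\[
\frac{d}{dt}\ln\frac{x_k}{x_1}=y_k-y_1\le-\gamma\varepsilon.
\]
Integrating and summing the resulting bounds on $x_k/x_1$ proves the claim.

(3) The sum of the $k$ largest entries of $\bm x(t)$ is $\max_{|I|=k}\sum_{i\in I}x_i(t)$. This function is Lipschitz. Wherever it is differentiable, its derivative equals
\[
\sum_{i\in I}\dot x_i=\sum_{i\in I}\sum_{j\notin I}x_ix_j(y_i-y_j)
\]
for any maximizing set $I$. This is nonnegative by \eqref{eq:pay}, which proves the majorization.

The Gini coefficient $\frac1{2M}\sum_{k,l}|x_k-x_l|$ is symmetric and convex, and hence Schur-convex. The claim for $g$ follows from Theorem~\ref{thm:schur}. \qed

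\section{Proof of Theorem \ref{thm:region}}

By \eqref{eq:ratio}, there is a constant $c>0$, independent of $\bm x$, such that $y_i-y_j\ge c(x_i-x_j)$ whenever $x_i\ge x_j$. Put $q=x_j/x_i$. While $q<1$,
\[
\dot q=-q(y_i-y_j)\le-c\,x_j(1-q).
\]
So $q(t)\le q(0)<1$ for all $t$, and
\[
\int_0^\infty x_j(t)\,dt\le\frac{q(0)}{c\,(1-q(0))}<\infty.
\]
The function $x_j$ is nonnegative, Lipschitz and integrable, so it tends to zero. \qed

\end{document}
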